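\documentclass[11pt]{article}
\title{Limited Independence in Quenched Limit Theorems for Random Sums}
\author{Claude}
\date{Autonomous unpublished manuscript}

\usepackage[margin=1.3in]{geometry}
\usepackage{amsfonts,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Law}{\mathcal{L}}
\newcommand{\dK}{d_{\mathrm{Kol}}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\maketitle

\begin{abstract}
We determine how much independence identically distributed weights need for their sum along a uniformly random up-right path, conditioned on the weights, to approach the law of an i.i.d.\ sum in expected Kolmogorov distance. Four-wise independence is enough, uniformly over all laws. Pairwise independence is enough for every law with infinite variance, while three-wise independence is not enough for any law with finite nonzero variance. For sums along a uniform permutation, pairwise independence is enough for every law. We also prove a Berry--Esseen bound of optimal order for the conditionally centered path sum, under a moment condition on quadratic forms. Standardized four-wise independent weights with bounded fourth moments satisfy this condition, and so do isotropic log-concave weights.
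\end{abstract}

\section{Introduction and Statement of Results}

\quad This paper asks how much independence a quenched limit theorem for a random sum requires. Let $X=(X_a)_{a\in\Sigma}$ be a finite array of random weights, let $\sigma\subset\Sigma$ be a random set of size $m$ independent of $X$, and put
\[
S=\sum_{a\in\sigma}X_a .
\]
Subscripts $X$ and $\sigma$ indicate which source of randomness is averaged. The object of study is the quenched law $\Law_\sigma(S)$, which is the distribution of $S$ with the weights held fixed.

When the index set is deterministic, the answer is known and negative. Call the weights \emph{$k$-wise independent} if any $k$ of them are independent. For every $k$ there is a bounded, identically distributed, $k$-wise independent sequence that violates the central limit theorem \textbf{[15]}, \textbf{[5]}. Randomness in $\sigma$ need not help, since $\sigma$ might be one of many disjoint sets, each carrying such a sequence. We show that random lattice paths behave very differently.

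In the corner growth setting of \textbf{[9]} and \textbf{[10]}, $\Sigma=\{1,\dots,N\}\times\{1,\dots,M\}$ with $M=\lfloor\xi N\rfloor$ for a fixed $\xi>0$. The set $\sigma$ consists of the $m=N+M-1$ vertices of an up-right path from $(1,1)$ to $(N,M)$. For large $N$, the path is uniformly distributed over one of three families:

\begin{enumerate}
\item all such paths;
\item the paths through finitely many points $(\lfloor s_iN\rfloor,\lfloor t_iM\rfloor)$, where $(s_i)$ and $(t_i)$ are fixed strictly increasing sequences in $(0,1)$;
\item for $M=N$, the paths avoiding the square $\{b+1,\dots,N-b\}^2$, where $b=\lfloor(1-\beta)N/2\rfloor$ and $\beta\in(0,1)$ is fixed.
\end{enumerate}

For independent standardized weights with bounded moments of order $p>12$, Gromoll, Meckes and Petrov \textbf{[9]} proved an almost sure quenched central limit theorem. Grzybowski \textbf{[10]} obtained convergence in probability for $p>8$. He also treated weights distributed uniformly on a sphere or a simplex, and independent $\alpha$-stable weights with $\alpha>3/2$ whose scale decays along the path. Both papers start from a limit theorem along each fixed path and then apply concentration of measure. Under $k$-wise independence such a starting point is not available.

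\begin{definition}
Write $\dK$ for the Kolmogorov distance, the uniform distance between distribution functions. For a given way of choosing $\sigma$ and a probability measure $\mu$ on $\R$, the \textbf{$k$-wise error} is
\[
\Delta_N(\mu,k)=\sup_X\ \E_X\,\dK\big(\Law_\sigma(S),\mu^{*m}\big),
\]
where the supremum runs over all $k$-wise independent arrays whose entries have law $\mu$.
\end{definition}

Our main result involves no assumption on moments or domains of attraction.

\begin{theorem}
For each of the three families of paths, the following hold as $N\to\infty$.
\begin{enumerate}
\item $\sup_\mu\Delta_N(\mu,4)\to0$, where $\mu$ ranges over all probability measures on $\R$.
\item If $\int x^2\,d\mu=\infty$, then $\Delta_N(\mu,2)\to0$.
\item If $\mu$ has finite nonzero variance, then $\liminf\Delta_N(\mu,3)>0$.
\end{enumerate}
\end{theorem}

Taking all weights equal shows that $k=1$ fails for every nondegenerate $\mu$. The least sufficient $k$ is therefore $4$ for finite nonzero variance and $2$ for infinite variance, so heavy tails need less independence. For example, if the weights are pairwise independent with a common strictly $\alpha$-stable law $\mu$, for any $\alpha\in(0,2)$, then $\Law_\sigma(m^{-1/\alpha}S)$ converges to $\mu$ weakly in probability. Theorem 1.2 gives no rate and makes no claim of almost sure convergence.

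The next result shows that, in the finite variance case, a wrong or random variance is the only possible failure. Let $\mathcal{M}$ be the set of laws of $\sqrt{V}Z$, where $Z$ is standard normal and $V\ge0$ is independent of $Z$. Let $d_{BL}$ be the bounded Lipschitz distance, whose test functions are $1$-Lipschitz and bounded by $1$.

\begin{theorem}
For each of the three families of paths, suppose the weights are uncorrelated with mean $0$ and variance $1$, and that their squares are uniformly integrable over all $a$ and $N$. Then
\[
\E_X\inf_{\nu\in\mathcal{M}}d_{BL}\big(\Law_\sigma(S/\sqrt m),\nu\big)\to0,\text{ as }N\to\infty .
\]
\end{theorem}

Under a moment condition we obtain the classical Berry--Esseen rate. Here the weights need not be identically distributed. We write $\|\cdot\|_q$ for the norm in $L^q(\Prob_X)$.

\begin{theorem}
For each of the three families of paths, suppose there are $p\ge4$ and $K\ge1$ such that
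\[
\big\|\langle AX,X\rangle-\tr A\big\|_{p/2}\le K\|A\|_{\HS}\quad\text{for every symmetric matrix }A.\tag{1.1}
\]
Then, with $C$ depending only on the parameters of the family,
\[
\bigg\|\dK\bigg(\Law_\sigma\Big(\frac{S-\E_\sigma S}{\sqrt m}\Big),\mathcal{N}(0,1)\bigg)\bigg\|_{p/3}\le\frac{CK^{3/2}}{\sqrt N},
\qquad
\bigg\|\frac{\E_\sigma S}{\sqrt m}\bigg\|_p\le\frac{C\sqrt K}{N^{1/4}} .
\]
If $p$ and $K$ do not depend on $N$, then $\Law_\sigma(S/\sqrt m)\to\mathcal{N}(0,1)$ in Kolmogorov distance in probability, and almost surely when $p>6$.
\end{theorem}

The order $N^{-1/2}$ cannot be improved, because for independent random signs the centered quenched law lives on a lattice of span $2/\sqrt m$. Condition (1.1) holds with $K$ independent of $N$ in the following cases, as we check in Section 3:
\begin{enumerate}
\item[(i)] standardized weights with bounded $p$-th moments that are independent, or only $p$-wise independent when $p=4$ or $p=8$;
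\item[(ii)] isotropic log-concave arrays, for every $p$;
\item[(iii)] the sphere and the two centered simplices of \textbf{[10]}, for every $p$.
\end{enumerate}
Thus Theorem 1.4 contains the Gaussian limit theorems of \textbf{[9]} and \textbf{[10]} for these three families.

In the setting of Hoeffding's combinatorial central limit theorem, \textbf{[10]} assumes independence and more than four moments. For identically distributed weights much less is needed, and the threshold $4$ disappears.

\begin{theorem}
Let $\Sigma=\{1,\dots,N\}^2$ and $\sigma=\{(i,\pi(i)):i\le N\}$ for a uniform permutation $\pi$. Then $\Delta_N(\mu,2)\to0$ for every probability measure $\mu$ on $\R$.
\end{theorem}

The finite variance case of Theorem 1.5 follows quickly from Motoo's theorem \textbf{[13]}.

Among earlier results without independence, the closest in spirit is Bobkov's central limit theorem for uncorrelated variables summed over a uniform subset \textbf{[2]}. It descends from Sudakov's theorem on typical projections \textbf{[16]}, where Gaussian scale mixtures also arise. For isotropic $X$ and $p=4$, (1.1) is the second order correlation condition that \textbf{[3]} uses for directions uniform on the sphere. Those results rely on the symmetry of the random direction, which a path lacks. For a directed walk with a free endpoint in a \emph{stationary ergodic} field of standardized uncorrelated weights, a quenched central limit theorem follows from \textbf{[7]}. We assume no stationarity.

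Our method takes the missing independence from the path, by conditioning on its position at regularly spaced times. Conditioning on both ends of a block is used for stationary Markov chains in \textbf{[14]}. Limited independence is combined with independent blocks in the theory of pseudorandom generators \textbf{[12]}.

\section{Conditioning and Convergence}

\subsection{General Conditioning}

\quad We consider a sequence of random sets $\sigma\subset\Sigma$ indexed by $N$, with $m\to\infty$, and usually suppress $N$. Without a subscript, $\E$ averages over everything.

\begin{definition}
The sequence \textbf{splits into blocks} if for every $\epsilon>0$ there is an $\ell$ with the following property. For all large $N$ there are a deterministic partition $(\Sigma_B)$ of $\Sigma$ and a sigma-field $\G$, generated by a function of $\sigma$, such that
\begin{enumerate}
\item the sets $\sigma_B=\sigma\cap\Sigma_B$ are independent given $\G$, and $1\le|\sigma_B|\le\ell$;
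\item the variables $q_a=\Prob_\sigma(a\in\sigma\mid\G)$ satisfy $\E_\sigma\sum_aq_a^2\le\epsilon m$.
\end{enumerate}
\end{definition}

The sum $\sum_aq_a^2$ is a conditional version of the parameter $L^2$ of \textbf{[9]} and \textbf{[10]}. The numbers $4$ and $2$ in Theorem 1.2 both come from the following lemma.

\begin{lemma}
Suppose $\sigma$ splits into blocks and that for each $N$ the weights have a common law. Let $f=f_N:\R\to\R$ be measurable with $\sup_Nm\,\E\min(f(X_a)^2,1)<\infty$. Assume that either
\begin{enumerate}
\item the weights are four-wise independent, or
\item they are pairwise independent and $m\big(\E\min(|f(X_a)|,1)\big)^2\to0$.
\end{enumerate}
Then, with $\varphi=\E e^{if(X_a)}$,
\[
\E_X\bigg|\E_\sigma\exp\Big(i\sum_{a\in\sigma}f(X_a)\Big)-\varphi^m\bigg|\to0 .
\]
\end{lemma}

\begin{proof}
Since $|e^{ix}-1|\le2\min(|x|,1)$, we have $\varphi\to1$ and may assume $|\varphi|\ge1/2$. Put $z_a=e^{if(X_a)}/\varphi-1$. Then $\E z_a=0$, $|z_a|\le3$, and $v=\E|z_a|^2\le C_0/m$ for a constant $C_0$. In case 2 we also have $m(\E|z_a|)^2\to0$.

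Fix $\epsilon$ and take $\ell$, $\G$ and the partition from Definition 2.1. There are at most $m$ blocks. By conditional independence,
\[
\E_\sigma\Big[\exp\Big(i\sum_{a\in\sigma}f(X_a)\Big)\,\Big|\,\G\Big]=\varphi^m\prod_B(1+y_B),
\qquad
1+y_B=\E_\sigma\Big[\prod_{a\in\sigma_B}(1+z_a)\,\Big|\,\G\Big].\tag{2.1}
\]
Write $y_B=L_B+Q_B+R_B$, collecting the terms of degree one, two, and at least three in the $z_a$. Then $L_B=\sum_{a\in\Sigma_B}q_az_a$, and pairwise independence gives
\[
\E\Big|\sum_BL_B\Big|^2=\E\sum_B|L_B|^2=v\,\E\sum_aq_a^2\le C_0\epsilon .
\]
The product over $\sigma_B$ expands into at most $2^\ell$ monomials. Each monomial of degree at least two is bounded by $3^\ell|z_az_{a'}|$ for some $a\ne a'$. Jensen's inequality and pairwise independence therefore give
\[
\E\sum_B\big(|Q_B|^2+|R_B|^2\big)\le C_\ell mv^2\to0,
\qquad
\E\sum_B\big(|Q_B|+|R_B|\big)\le C_\ell m(\E|z_a|)^2 .
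\]
In case 2 the last bound tends to $0$. In case 1, keeping three factors of each monomial gives $\E\sum_B|R_B|\le C_\ell mv^{3/2}\to0$. Also, for $B\ne B'$ each term of $Q_B\overline{Q_{B'}}$ involves four distinct weights and has mean zero. Hence $\E|\sum_BQ_B|^2=\sum_B\E|Q_B|^2\to0$. In both cases,
\[
\Theta=\Big|\sum_By_B\Big|+\sum_B|y_B|^2
\quad\text{satisfies}\quad
\limsup_{N\to\infty}\E\Theta\le\sqrt{C_0\epsilon}+2C_0\epsilon .
\]

If $\Theta\le1/4$, then $|\log(1+y_B)-y_B|\le|y_B|^2$ for all $B$, so $|\prod_B(1+y_B)-1|\le e^\Theta-1\le2\Theta$. The conditional characteristic function in (2.1) is always within $2$ of $\varphi^m$. It is therefore always within $8\Theta$ of $\varphi^m$. Average over $\G$ and $X$, and let $\epsilon\to0$.
\end{proof}

\subsection{Convergence Conditions}

\quad For a general law $\mu$, no normalization of $\mu^{*m}$ need have a nondegenerate limit point. We therefore apply Lemma 2.2 to a vector that records the small weights through their sum and the large weights through counts. We use Esseen's inequality \textbf{[8]}: if $U,U',U_1,\dots,U_m$ are i.i.d.\ and $u>0$, then
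\[
\sup_t\Prob\Big[t\le\sum_{j=1}^mU_j\le t+u\Big]\le C\Big(m\,\E\min\big((U-U')^2/u^2,1\big)\Big)^{-1/2}\tag{2.2}
\]
with an absolute constant $C$.

\begin{lemma}
If $\sigma$ splits into blocks, then $\sup_\mu\Delta_N(\mu,4)\to0$, and $\Delta_N(\mu,2)\to0$ for every $\mu$ with infinite second moment.
\end{lemma}

\begin{proof}
It suffices to treat an arbitrary sequence of admissible arrays. In the four-wise case their law $\mu$ may depend on $N$. Let $U$ have law $\mu$. After a translation, $0$ is a median of $U$. Fix a positive integer $\lambda$.

\emph{Truncation.} If $m\Prob(U\ne0)\le\lambda$, put $u=0$. Otherwise choose $u>0$ with
\[
m\,\E\min(U^2/u^2,1)=\lambda .
\]
In both cases $\Prob(|U|>u)\le\lambda/m$. Let $g(x)=(x/u)\one_{|x|\le u}$, with $g=0$ if $u=0$.

By cutting at quantiles, partition $\{|x|>u\}$ into $J=4\lambda^2+2$ sets $I_1,\dots,I_J$, each of which is a single point or a possibly empty open interval of $\mu$-measure at most $1/(\lambda m)$. For $x\in I_j$ put $x^-=\inf I_j$ and $x^+=\sup I_j$, allowing infinite values. For $|x|\le u$ put $x^\pm=x$. The sums $S^\pm=\sum_{a\in\sigma}X_a^\pm$ are well defined, and $S^-\le S\le S^+$.

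Let $\tilde S$ and $\tilde S^\pm$ be the corresponding sums of $m$ independent weights. The distribution functions of $U^\pm$ and $U$ differ by at most $1/(\lambda m)$. Replacing one summand at a time gives
\[
\sup_t\big|\Prob(\tilde S^\pm\le t)-\Prob(\tilde S\le t)\big|\le1/\lambda .\tag{2.3}
\]

\emph{A joint limit theorem.} Define $F=(F_0,\dots,F_J)\in\R\times\mathbb{Z}_{\ge0}^J$ by
\[
F_0=\sum_{a\in\sigma}\big(g(X_a)-\E g(U)\big),\qquad F_j=\#\{a\in\sigma:X_a\in I_j\}.
\]
Let $\nu_N$ be the law of this vector for independent weights. The sequence $(\nu_N)$ is tight, because under $\nu_N$ both $\E F_0^2$ and $\E\sum_{j\ge1}F_j$ are at most $\lambda$.

Fix $\theta\in\R^{J+1}$ and put $f=\theta_0g+\sum_j\theta_j\one_{I_j}$. Then $|f(x)|\le|\theta|\min(|x|/u,1)$, where the minimum means $\one_{x\ne0}$ if $u=0$. In particular $m\,\E f(U)^2\le|\theta|^2\lambda$, so Lemma 2.2 applies in the four-wise case.

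In the pairwise case $\mu$ is fixed with infinite second moment, and $u\to\infty$. For every $s>0$,
\[
\E\min(|U|,u)\le s+\big(\E\min(U^2,u^2)\big)^{1/2}\,\Prob(|U|>s)^{1/2}.
\]
Since $\E\min(U^2,u^2)\to\infty$, letting $N\to\infty$ and then $s\to\infty$ shows that
\[
m\big(\E\min(|U|/u,1)\big)^2=\lambda\,\frac{(\E\min(|U|,u))^2}{\E\min(U^2,u^2)}\to0 .
\]
So Lemma 2.2 applies in this case too.

Thus, at each $\theta$, the difference between the characteristic functions of $\Law_\sigma(F)$ and $\nu_N$ tends to $0$ in $L^1(\Prob_X)$. We claim that
\[
\rho_N=d_{BL}\big(\Law_\sigma(F),\nu_N\big)\quad\text{satisfies}\quad\E_X\rho_N\to0 .
\]
Put all the arrays on one probability space. Every subsequence has a further subsequence along which $\nu_N$ converges weakly and the $L^1$ errors, integrated against a Gaussian measure in $\theta$, are summable. Along it, almost surely, the characteristic function of $\Law_\sigma(F)$ converges at almost every $\theta$ to that of $\lim\nu_N$. This implies weak convergence, and the claim follows since $\rho_N\le2$.

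\emph{Conclusion.} We have $S^\pm=uF_0+c^\pm(F_1,\dots,F_J)$ for deterministic extended-real functions $c^\pm$. Suppose $u>0$. Let $\chi$ equal $1$ on $[-\infty,0]$, equal $0$ on $[1,\infty]$, and be linear in between. For every $t$, the quantity $\chi((S^\pm-t)/u)$ is a $1$-Lipschitz function of $F$. Indeed, it is $1$-Lipschitz in $F_0$, it takes values in $[0,1]$, and distinct integer vectors are at distance at least $1$. Since
\[
\chi\big((S^+-t+u)/u\big)\le\one_{S\le t}\le\chi\big((S^--t)/u\big),
\]
(2.3) gives, simultaneously for all $t$,
\[
\Prob(\tilde S\le t-u)-\frac1\lambda-\rho_N\le\Prob_\sigma(S\le t)\le\Prob(\tilde S\le t+u)+\frac1\lambda+\rho_N .
\]
If $u=0$, the same bounds follow from the test functions $\one_{S^\pm\le t}$, which then depend only on the counts.

Because $0$ is a median, $\Prob(|U-U'|\ge s)\ge\frac12\Prob(|U|\ge s)$ for $s>0$. When $u>0$, the right side of (2.2) is therefore at most $C\sqrt{2/\lambda}$. We conclude that
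\[
\limsup_{N\to\infty}\E_X\dK\big(\Law_\sigma(S),\mu^{*m}\big)\le\frac1\lambda+C\sqrt{\frac2\lambda},
\]
and $\lambda$ is arbitrary.
\end{proof}

\begin{lemma}
If $\sigma$ splits into blocks and the weights are as in Theorem 1.3, then the conclusion of Theorem 1.3 holds.
\end{lemma}

\begin{proof}
Fix $\epsilon$ and use Definition 2.1. Let $S_B=\sum_{a\in\sigma_B}X_a$ and put
\[
W=\frac{\E_\sigma[S\mid\G]}{\sqrt m},\qquad D_B=\frac{S_B-\E_\sigma[S_B\mid\G]}{\sqrt m},\qquad s_B^2=\E_\sigma[D_B^2\mid\G],\qquad V=\sum_Bs_B^2 .
\]
Then $\E W^2=\E\sum_aq_a^2/m\le\epsilon$. Given $X$ and $\G$, the $D_B$ are independent and centered. Let $\psi(x)=\min(x^2,|x|^3)$. Replace the $D_B$ one at a time by Gaussian variables of variance $s_B^2$, as in Lindeberg's method. For every $h$ whose first three derivatives are bounded by $1$, this gives
\[
\big|\E_\sigma h(S/\sqrt m)-\E_{\sigma,Z}h(\sqrt VZ)\big|\le\E_\sigma|W|+C\sum_B\E_\sigma\big[\psi(D_B)+\psi(s_B)\big].
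\]

Each $S_B$ is a sum of at most $\ell$ weights, so the variables $mD_B^2$ and $ms_B^2$ are uniformly integrable over $B$ and $N$. There are at most $m$ blocks, so the expectation of the last sum tends to $0$.

Convolving a test function for $d_{BL}$ with $\mathcal{N}(0,\delta^2)$, where $\delta\le1$, changes it by at most $\delta$ and bounds its first three derivatives by $C\delta^{-2}$. The upper limit in question is thus at most $2\delta+C\delta^{-2}\sqrt\epsilon$. Let $\epsilon\to0$ and then $\delta\to0$.
\end{proof}

\subsection{Rates of Convergence}

\quad To obtain a sharp rate we condition at all scales in succession. The next lemma will be applied with the weights held fixed.

Let $\G_0\supset\G_1\supset\dots\supset\G_R$ be sigma-fields on a finite probability space, with $\G_R$ trivial. Let $W_0$ be centered and $\G_0$-measurable, and put $W_r=\E[W_0\mid\G_r]$. Suppose that for $1\le r\le R$,
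\[
W_{r-1}-W_r=\sum_BD_{r,B},
\]
where the $D_{r,B}$ are independent and centered given $\G_r$. Let $V_r=\sum_B\E[D_{r,B}^2\mid\G_r]$. For numbers $v_1,\dots,v_R\ge0$, define
\[
\gamma_r=\sum_B\E|D_{r,B}|^3,\quad\delta_r=\big(\E(V_r-v_r)^2\big)^{1/2},\quad w_r=(\E W_r^2)^{1/2},\quad e_r=w_r^2-\sum_{j>r}v_j .
\]

\begin{lemma}
If $v_1\ge c_0>0$, then, with $C$ depending only on $c_0$,
\[
\dK\Big(\Law(W_0),\mathcal{N}\Big(0,\sum_rv_r\Big)\Big)\le C\bigg(\delta_1+|e_1|+\sum_{r=1}^R\big(\gamma_r+\delta_r^{3/2}+w_r\delta_r\big)+\sum_{r=2}^{R-1}v_{r+1}|e_r|\bigg).
\]
\end{lemma}

\begin{proof}
Fix $t$. Let $s_r=v_1+\dots+v_r$ and $H(y,s)=\Phi((t-y)/\sqrt s)$, where $\Phi$ is the standard normal distribution function. Then $\partial_sH=\frac12\partial_y^2H$. For $s\ge c_0/2$, the first four $y$-derivatives of $H$ are bounded uniformly in $t$.

On the event $|V_1-v_1|\le v_1/2$, the classical Berry--Esseen theorem, applied given $\G_1$, yields
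\[
\big|\Prob(W_0\le t\mid\G_1)-H(W_1,s_1)\big|\le C\sum_B\E\big[|D_{1,B}|^3\mid\G_1\big]+C|V_1-v_1| .
\]
Off that event the inequality is trivial once $C\ge2/c_0$. Hence
\[
\big|\Prob(W_0\le t)-\E H(W_1,s_1)\big|\le C(\gamma_1+\delta_1).
\]

For $r\ge2$, Lindeberg's replacement given $\G_r$ shows that
\[
\E H(W_{r-1},s_{r-1})=\E H(W_r,s_{r-1}+V_r)+O(\gamma_r).
\]
Expand in the second variable around $s_r$. Both $\partial_sH$ and $\partial_s^2H$ are bounded, so the remainder after the linear term is $O(|V_r-v_r|^{3/2})$. Moreover, $\partial_sH(W_r,s_r)=h_r+O(|W_r|)$, where $h_r=\partial_sH(0,s_r)$ is deterministic. Since $\E V_r=w_{r-1}^2-w_r^2$, we obtain
\[
\E H(W_{r-1},s_{r-1})-\E H(W_r,s_r)=h_r(e_{r-1}-e_r)+O\big(\gamma_r+\delta_r^{3/2}+w_r\delta_r\big).
\]

Sum over $2\le r\le R$, noting that $W_R=0$ and $e_R=0$. For $R\ge2$, summation by parts gives
\[
\sum_{r=2}^Rh_r(e_{r-1}-e_r)=h_2e_1+\sum_{r=2}^{R-1}(h_{r+1}-h_r)e_r .
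\]
Finally, $|h_2|\le C$ and $|h_{r+1}-h_r|\le Cv_{r+1}$. All the bounds are uniform in $t$.
\end{proof}

\section{Proofs of Main Results}

\quad It remains to estimate the relevant quantities for paths. Let $\omega_0,\dots,\omega_T$ be a uniform up-right path between two fixed points. Call it \emph{$\kappa$-balanced} if it takes at least $\kappa T>0$ steps in each direction. Let $Y$ be the indicator vector of $\{\omega_1,\dots,\omega_T\}$, and let $R$ be the least integer with $2^R\ge T$.

For $0\le r\le R$, let $\G_r$ be generated by $\omega_T$ and the $\omega_j$ with $2^r$ dividing $j$, and put $Y_r=\E[Y\mid\G_r]$. Thus $Y_0=Y$ and $Y_R=\E Y$. The \emph{blocks of level $r$} are the nonempty sets of times $(i2^r,(i+1)2^r]\cap\{1,\dots,T\}$. There are at most $3T2^{-r}$ of them. Given $\G_r$, the pieces of the path over these blocks are independent uniform paths.

Each lattice site can be visited at only one time. For a block $B$ of level $r$, let $Y_{r,B}$ and $d_{r,B}$ be the restrictions of $Y_r$ and of $Y_{r-1}-Y_r$ to the sites whose time lies in $B$. For $r\ge1$ the $d_{r,B}$ have disjoint supports, and given $\G_r$ they are independent and centered.

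\begin{lemma}
For a $\kappa$-balanced path there are $C,c>0$, depending only on $\kappa$, such that
\begin{enumerate}
\item $\E|Y_{r,B}|^4\le C2^r$ and $\E|d_{r,B}|^4\le C2^r$, and consequently $\E|Y_r|^2\le CT2^{-r/2}$;
\item the variables $U_r=\sum_B\E[|d_{r,B}|^2\mid\G_r]$ satisfy $\Var U_r\le CT$ and $\E U_1\ge cT$;
\item $\|\E YY^\top\|_{\HS}^2\le CT$.
\end{enumerate}
\end{lemma}

\begin{proof}
A log-concave law on $\mathbb{Z}$ with variance $s^2$ has no atom larger than $C/\sqrt{1+s^2}$; see \textbf{[4]}. This applies to binomial and hypergeometric laws.

Let $T'$ be the number of right steps. Let $\mathbb{Q}$ be the law of the walk whose steps are independent and go right with probability $\tau=T'/T$. Any fixed set of $j\le3T/4$ steps of the uniform path has density at most $C$ with respect to $\mathbb{Q}$. Indeed, if $x$ of these steps go right, the density is
\[
\frac{\Prob(\mathrm{Bin}(T-j,\tau)=T'-x)}{\Prob(\mathrm{Bin}(T,\tau)=T')}\le C,\tag{3.1}
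\]
by the atom bound and Stirling's formula.

1. Suppose $B$ has $\ell$ steps, of which $x$ go right. Given $\G_r$, the position after $j$ steps of $B$ is hypergeometric. For $\ell\ge2$ its variance is $j(\ell-j)x(\ell-x)/(\ell^2(\ell-1))$. Its contribution to $|Y_{r,B}|^2$ is at most its largest atom. If $\min(x,\ell-x)\ge\kappa\ell/2$, then
\[
|Y_{r,B}|^2\le\sum_{j=1}^\ell\frac{C}{\sqrt{1+\min(j,\ell-j)}}\le C\sqrt\ell .
\]
By Chebyshev's inequality the opposite event has probability at most $C/\ell$, and $|Y_{r,B}|^2\le\ell$ always. Hence $\E|Y_{r,B}|^4\le C\ell$. The bound for $d_{r,B}$ follows because $B$ is a union of at most two blocks of level $r-1$. Summing $\E|Y_{r,B}|^2\le C2^{r/2}$ over $B$ gives the bound for $Y_r$. The same argument works under $\mathbb{Q}$.

2. The variable $\psi_B=\E[|d_{r,B}|^2\mid\G_r]$ is a function of the number of right steps in $B$, and it is the same function under $\mathbb{Q}$. If $2^r>T/4$, there are at most four blocks and part 1 gives $\E U_r^2\le CT$. Otherwise, divide the blocks into two groups, each covering at most $3T/4$ steps. By (3.1) and independence under $\mathbb{Q}$, the sum over either group satisfies
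\[
\Var\sum_B\psi_B\le\E\Big(\sum_B(\psi_B-\E_{\mathbb{Q}}\psi_B)\Big)^2\le C\sum_B\E_{\mathbb{Q}}\psi_B^2\le CT .
\]
For the lower bound, a two-step block has steps in different directions with probability at least $2\kappa^2$, and in that case $|d_{1,B}|^2=1/2$.

3. The squared norm is the second moment of the number of times in $\{1,\dots,T\}$ at which two independent copies of the path meet. Split the times at $T/2$, reverse time in the second half, and apply (3.1) to both copies. It then suffices to consider two independent $\mathbb{Q}$-walks from a common point. They meet at time $j$ with probability at most $C/\sqrt{j+1}$. By the Markov property, the second moment is at most $2\big(\sum_{j=0}^TC/\sqrt{j+1}\big)^2\le C'T$.
\end{proof}

From now on, constants may depend on the parameters of the family of paths.

\begin{lemma}
For each of the three families there is a sigma-field $\mathcal{H}$ given which the path is a concatenation of a fixed number of independent uniform paths, with deterministic lengths at least $cN$. Outside an event in $\mathcal{H}$ of probability at most $Ce^{-cN}$, these paths are all $\kappa$-balanced, for a fixed $\kappa>0$. Consequently $\sigma$ splits into blocks.
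\end{lemma}

\begin{proof}
For the first two families take $\mathcal{H}$ trivial. For the third, let $\mathcal{H}$ be generated by the point $(y,N+1-y)$ at which the path meets the main antidiagonal. The path avoids the square exactly when $\min(y,N+1-y)\le b$. So given $y$, its two halves are independent and uniform.

The probability $P(y)$ of an allowed value is proportional to $\binom{N-1}{y-1}^2$. For $2\le y\le b$,
\[
\frac{P(y-1)}{P(y)}=\Big(\frac{y-1}{N-y+1}\Big)^2\le\Big(\frac{1-\beta}{1+\beta}\Big)^2 .
\]
By this and symmetry, $\min(y,N+1-y)\ge b/2$ except with exponentially small probability. This gives balance.

Now fix $r$, and let $\G$ be generated by $\mathcal{H}$ and the fields $\G_r$ of the pieces. Partition $\Sigma$ according to their blocks of level $r$, with $(1,1)$ as a block of its own. By Lemma 3.1,
\[
\E\sum_aq_a^2\le1+Cm2^{-r/2}+Cme^{-cN}.
\]
So Definition 2.1 holds with $\ell=2^r$ when $r$ is large enough in terms of $\epsilon$.
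\end{proof}

\begin{proof}[Proof of Theorems 1.2 \& 1.3]
Parts 1 and 2 of Theorem 1.2 follow from Lemmas 2.3 and 3.2. Theorem 1.3 follows from Lemmas 2.4 and 3.2.

For part 3 we use the standard device of mixing two opposite kinds of dependence. We may assume that $\mu$ has mean $0$ and variance $s^2>0$. Let $g(x)=\one_{x>0}-\mu((0,\infty))$. Then $|g|\le1$, $\int g\,d\mu=0$, and $c=\int xg(x)\,d\mu>0$.

Tile the quadrant by the dominoes $\{(2i-1,j),(2i,j)\}$, and let $\eta$ be a single fair random sign. Given $\eta$, let the pairs of weights on different dominoes be independent, each with law
\[
\big(1+\eta\,g(x)g(y)\big)\,d\mu(x)\,d\mu(y).
\]
Both marginals of this law are $\mu$. Three distinct sites contain at most one whole domino, so averaging over $\eta$ shows that their weights have law $\mu^{\otimes3}$. The array is thus three-wise independent.

Every path steps from column $2i-1$ to column $2i$ exactly once for each $i\le N/2$. It therefore contains exactly $\lfloor N/2\rfloor$ whole dominoes, and its other vertices lie in distinct dominoes. Given $\eta=1$, the law of $S$ is the same for all paths, and the classical central limit theorem gives
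\[
\Law\big(S/\sqrt m\mid\eta=1\big)\to\mathcal{N}\Big(0,s^2+\frac{c^2}{1+\xi}\Big).
\]
Under the same scaling, $\mu^{*m}$ tends to $\mathcal{N}(0,s^2)$. By convexity,
\[
\E_X\dK\big(\Law_\sigma(S),\mu^{*m}\big)\ge\tfrac12\dK\big(\Law(S\mid\eta=1),\mu^{*m}\big),
\]
and the right side has a positive limit.
\end{proof}

\begin{proof}[Proof of Theorem 1.4]
Taking $A=yy^\top$ in (1.1) gives
\[
\|\langle X,y\rangle\|_p\le\sqrt{2K}\,|y|\quad\text{for every vector }y.\tag{3.2}
\]

First consider one $\kappa$-balanced path. For fixed $X$, apply Lemma 2.5 with
\[
W_0=\frac{\langle X,Y-\E_\sigma Y\rangle}{\sqrt T},\qquad D_{r,B}=\frac{\langle X,d_{r,B}\rangle}{\sqrt T},\qquad v_r=\frac{\E_\sigma U_r}{T}.
\]
Lemma 3.1 gives $v_1\ge c$. Orthogonality of martingale differences gives
\[
\sum_{j>r}v_j=\frac{\tr\Cov(Y_r)}{T},\qquad\sum_{j=1}^Rv_j=1-\frac{|Y_R|^2}{T}=1-O(T^{-1/2}).
\]

We now bound the terms of Lemma 2.5 as functions of $X$. By Minkowski's inequality, (3.2) and Lemma 3.1,
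\[
\|\gamma_r\|_{p/3}\le\Big(\frac{2K}{T}\Big)^{3/2}\sum_B\E_\sigma|d_{r,B}|^3\le\frac{CK^{3/2}2^{-r/4}}{\sqrt T},
\qquad
\|w_r\|_p\le C\sqrt K\,2^{-r/4}.
\]

Next, $TV_r=\langle A_rX,X\rangle$, where $A_r=\sum_B\E_\sigma[d_{r,B}d_{r,B}^\top\mid\G_r]$ has trace $U_r$. The summands of $A_r$ have disjoint supports, so $\E_\sigma\|A_r\|_{\HS}^2\le\sum_B\E_\sigma|d_{r,B}|^4\le CT$. Since $p/2\ge2$, Minkowski's inequality and (1.1) give
\[
\|\delta_r\|_{p/2}\le\frac1T\Big(\E_\sigma\big(K\|A_r\|_{\HS}+|U_r-\E_\sigma U_r|\big)^2\Big)^{1/2}\le\frac{CK}{\sqrt T}.
\]

Finally, $Te_r=\langle\Cov(Y_r)X,X\rangle-\tr\Cov(Y_r)$. We have $0\preceq\Cov(Y_r)\preceq\E_\sigma YY^\top$, and the Hilbert--Schmidt norm is monotone on positive semidefinite matrices. By (1.1) and Lemma 3.1, $\|e_r\|_{p/2}\le CK/\sqrt T$.

H\"older's inequality gives $\|w_r\delta_r\|_{p/3}\le CK^{3/2}2^{-r/4}T^{-1/2}$, which is summable in $r$. The $R=O(\log T)$ terms $\delta_r^{3/2}$ each have $L^{p/3}$ norm at most $CK^{3/2}T^{-3/4}$. Since $\sum_rv_r\le1$, we conclude that
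\[
\big\|\dK\big(\Law_\sigma(W_0),\mathcal{N}(0,1)\big)\big\|_{p/3}\le CK^{3/2}T^{-1/2}.\tag{3.3}
\]

Now take one of the three families, with $\mathcal{H}$ as in Lemma 3.2. By Lemmas 3.1 and 3.2,
\[
\E_\sigma\big|\E_\sigma[\one_\sigma\mid\mathcal{H}]\big|^2\le C\sqrt N.\tag{3.4}
\]
Put $G=(\E_\sigma[S\mid\mathcal{H}]-\E_\sigma S)/\sqrt m$. Given $\mathcal{H}$, the pieces are independent and their lengths add up to $m-1$. The Kolmogorov distance is subadditive under convolution. Applying (3.3) to each piece outside the exceptional event, and averaging over $\mathcal{H}$, we obtain
\[
\bigg\|\sup_t\Big|\Prob_\sigma\Big(\frac{S-\E_\sigma S}{\sqrt m}\le t\Big)-\E_\sigma\Phi(t-G)\Big|\bigg\|_{p/3}\le\frac{CK^{3/2}}{\sqrt N}.
\]
Since $\E_\sigma G=0$, Taylor's formula gives $|\E_\sigma\Phi(t-G)-\Phi(t)|\le\E_\sigma G^2$. By (3.2) and (3.4), $\|\E_\sigma G^2\|_{p/2}\le CK/\sqrt N$. This proves the first bound of the theorem. The second follows from (3.2) and (3.4), because $\E_\sigma S=\langle X,\E_\sigma\one_\sigma\rangle$.

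For fixed $p$, $K$ and $\epsilon>0$, Markov's inequality now gives
\[
\Prob_X\Big[\dK\big(\Law_\sigma(S/\sqrt m),\mathcal{N}(0,1)\big)>\epsilon\Big]=O\big(N^{-p/6}+N^{-p/4}\big).
\]
This tends to $0$. It is summable when $p>6$, and then the Borel--Cantelli lemma applies.
\end{proof}

We next check the examples listed after Theorem 1.4. Write $n=NM$.

For independent standardized weights with bounded $p$-th moments, (1.1) is Lemma B.26 of \textbf{[1]}. When $p=4$ or $p=8$, the moment in (1.1) is the expectation of a polynomial of degree $p$. It therefore has the same value under $p$-wise independence.

For isotropic log-concave $X$, Letwin \textbf{[11]} proved that $\Var\langle AX,X\rangle\le C\|A\|_{\HS}^2$. The $L^q$ norm of a quadratic polynomial in a log-concave vector is at most $C_q$ times its $L^2$ norm \textbf{[6]}, so (1.1) holds for every $p$.

A linear change of variables extends this to centered log-concave $X$ whose covariance $\Gamma$ has $\|\Gamma-I\|_{\HS}$ bounded, since $|\tr A\Gamma-\tr A|\le\|\Gamma-I\|_{\HS}\|A\|_{\HS}$. This covers the centered uniform distributions on $\{x\ge0:\sum x_a=n\}$ and $\{x\ge0:\sum x_a\le n\}$. In both cases $\Gamma$ has one eigenvalue in $[0,1]$, and its other eigenvalues are $1-O(1/n)$.

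For $X$ uniform on $\sqrt nS^{n-1}$ we may assume $\tr A=0$. Write $X=\sqrt n\,g/|g|$ with $g$ standard Gaussian. Then $\langle AX,X\rangle=\E[\langle Ag,g\rangle\mid X]$, and Jensen's inequality reduces (1.1) to the independent case.

\begin{proof}[Proof of Theorem 1.5]
Divide the rows into $\lceil N/\ell\rceil$ groups of size at most $\ell$, and let $\G$ record the image under $\pi$ of each group, as a set. Given $\G$, the restrictions of $\pi$ to the groups are independent uniform bijections, and each group contributes $1$ to $\sum_aq_a^2$. So $\sigma$ splits into blocks, and Lemma 2.3 covers every $\mu$ with infinite second moment.

A point mass is trivial, so we may now assume that $\mu$ has mean $0$ and variance $1$. Consider any sequence of pairwise independent arrays with this law. Let $\hat X_{ij}$ be $X_{ij}$ minus its row and column averages plus the overall average, and put $b_N^2=N^{-1}\sum_{i,j}\hat X_{ij}^2$. For deterministic arrays, Motoo's theorem \textbf{[13]} states that $(S-\E_\sigma S)/b_N$ is asymptotically standard normal if
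\[
\frac1{Nb_N^2}\sum_{i,j}\hat X_{ij}^2\one_{|\hat X_{ij}|>\epsilon b_N}\to0\quad\text{for every }\epsilon>0.\tag{3.5}
\]

Pairwise independence gives $\E(\hat X_{ij}-X_{ij})^2=O(1/N)$. Together with the weak law of large numbers for the pairwise independent variables $X_{ij}^2$, this shows that $b_N^2/N\to1$ in probability. It also shows that the $\hat X_{ij}^2$ are uniformly integrable, so (3.5) holds in probability. Lastly, $\E_\sigma S=N^{-1}\sum_{i,j}X_{ij}$ has mean $0$ and variance $1$.

Passing to almost surely convergent subsequences, we find that $\Law_\sigma(S/\sqrt N)\to\mathcal{N}(0,1)$ in Kolmogorov distance in probability, and hence in mean. The rescaled law $\mu^{*N}$ has the same limit.
\end{proof}

\begin{center}\textbf{References}\end{center}

{\small
\begin{enumerate}
\item[\textbf{[1]}] Z. Bai and J. W. Silverstein, \emph{Spectral Analysis of Large Dimensional Random Matrices}, 2nd ed., Springer, 2010.
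\item[\textbf{[2]}] S. G. Bobkov, Concentration of normalized sums and a central limit theorem for noncorrelated random variables, \emph{Ann. Probab.} 32 (2004).
\item[\textbf{[3]}] S. G. Bobkov, G. P. Chistyakov and F. G\"otze, Normal approximation for weighted sums under a second-order correlation condition, \emph{Ann. Probab.} 48 (2020).
\item[\textbf{[4]}] S. G. Bobkov, A. Marsiglietti and J. Melbourne, Concentration functions and entropy bounds for discrete log-concave distributions, \emph{Combin. Probab. Comput.} 31 (2022).
\item[\textbf{[5]}] R. C. Bradley and A. R. Pruss, A strictly stationary, $N$-tuplewise independent counterexample to the central limit theorem, \emph{Stochastic Process. Appl.} 119 (2009).
\item[\textbf{[6]}] A. Carbery and J. Wright, Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\R^n$, \emph{Math. Res. Lett.} 8 (2001).
\item[\textbf{[7]}] Y. Derriennic and M. Lin, The central limit theorem for Markov chains started at a point, \emph{Probab. Theory Related Fields} 125 (2003).
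\item[\textbf{[8]}] C.-G. Esseen, On the concentration function of a sum of independent random variables, \emph{Z. Wahrsch. Verw. Gebiete} 9 (1968).
\item[\textbf{[9]}] H. C. Gromoll, M. W. Meckes and L. Petrov, Quenched central limit theorem in a corner growth setting, \emph{Electron. Commun. Probab.} 23 (2018), arXiv:1804.04222.
\item[\textbf{[10]}] D. Grzybowski, Limit theorems for random sums of random summands, arXiv:2010.00483.
\item[\textbf{[11]}] B. Letwin, The KLS constant is $O(\log^{1/4}n)$, arXiv:2607.24164.
\item[\textbf{[12]}] R. Meka and D. Zuckerman, Pseudorandom generators for polynomial threshold functions, \emph{SIAM J. Comput.} 42 (2013).
\item[\textbf{[13]}] M. Motoo, On the Hoeffding's combinatorial central limit theorem, \emph{Ann. Inst. Statist. Math.} 8 (1957).
\item[\textbf{[14]}] M. Peligrad, A new CLT for additive functionals of Markov chains, \emph{Stochastic Process. Appl.} 130 (2020).
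\item[\textbf{[15]}] A. R. Pruss, A bounded $N$-tuplewise independent and identically distributed counterexample to the CLT, \emph{Probab. Theory Related Fields} 111 (1998).
\item[\textbf{[16]}] V. N. Sudakov, Typical distributions of linear functionals in finite-dimensional spaces of higher dimension, \emph{Dokl. Akad. Nauk SSSR} 243 (1978).
\end{enumerate}
}

\end{document}
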